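\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\PP{\mathbf{P}}
\def\Tr{\mathcal{T}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[A multiscale Positivstellensatz]{A multiscale Positivstellensatz for gradient energies on periodic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider polynomials $f$ in $n$ variables attached to a periodic grid of dyadic side. We assume that $f$ is an average of local polynomials, of bounded degree and coefficients, in the differences of neighbouring variables, and we let $\K$ be the set where these differences lie in $[-1,1]$. In general, certificates that preserve this coupling pattern leave a fixed gap at every degree. We show that the gap is closed by using local averages of the differences at all scales. If $f\geq\eps$ on $\K$, then $f$ is a nonnegative multiple of one fixed positive semidefinite quadratic form plus $O(n\log n)$ Putinar certificates, whose degree and number of variables depend on $\eps$ but not on $n$. For a translation invariant energy, one finite certificate serves all grids. This gives semidefinite lower bounds that converge to the infimum of $\int W(\nabla u)$ over periodic vector-valued maps with gradient in a cube, for every polynomial $W$. It follows that the quasiconvex envelope of a rational polynomial with positive definite leading form is computable.
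\end{abstract}

\maketitle

\section{Introduction}

On large problems, Putinar's Positivstellensatz \cite{putinar} is used through its sparse versions. Lasserre \cite{coupling} asked for representations in which variables that are not coupled in the data remain uncoupled, and he obtained them for $f\in\R[X,Y]+\R[Y,Z]$. More generally, such representations exist when the groups of variables are arranged along a tree, which is the {\it running intersection property} \cite{largescale,waki,gns}. Convergence rates and tightness are studied in \cite{kmr,nqtz}. Auxiliary variables are used in \cite{bhk} to produce such a pattern from a composition structure.

Grids of dimension $d\geq2$ lie outside this theory. They arise whenever one discretizes an energy $\int W(y,\nabla u(y))\,dy$. On a grid of side $L$, the running intersection property forces groups of order $L^{d-1}$ variables. Fantuzzi and Fuentes \cite{ff} apply sparse relaxations to such discretizations, with a relaxation order that is sent to infinity on each mesh.

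When the variables are bounded and can be chosen independently, one may cut the grid into small pieces at a small cost, as in Baker's method \cite{baker,rwz}. For gradient energies this fails, because displacements chosen separately on the pieces do not fit together. Related gaps are known for occupation measure relaxations of vectorial variational problems \cite{kr,ft}. In the continuum, the quantity to be bounded is the quasiconvex envelope of $W$. Finite elements approximate it from above. The classical lower bound, the polyconvex envelope, can be strictly smaller \cite{dacorogna}, and quasiconvexity has in general no local characterization \cite{kristensen}.
\vspace{0.2cm}

\noindent
{\bf Contribution.}
Let $f$ be an average, over the simplices of a periodic grid of dyadic side, of polynomials in the discrete gradient. These polynomials have bounded degree and coefficients, and may vary arbitrarily from one simplex to the next. Let $\K$ be the set where all entries of the gradient lie in $[-1,1]$.

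$\bullet$ We first obtain the Positivstellensatz
\begin{equation}\label{intro}
[\,f\geq\eps\mbox{ on }\K\,]\quad\Rightarrow\quad f\in\R_+\,q+\sum_S Q_r(S).
\end{equation}
Here $q$ is a positive semidefinite quadratic form that does not depend on $f$. There are $O(n\log n)$ terms $Q_r(S)$, where $n$ is the number of variables. Each is a truncated quadratic module in a few {\it averages} of the gradient. The number of these averages and the degree depend on $\eps$ but not on the grid. In particular, Lasserre's usual hierarchy converges on these problems uniformly in the size of the grid.

$\bullet$ When all simplices carry the same polynomial $W$, one finite certificate is valid on all grids. We obtain semidefinite lower bounds converging to the infimum of $\int W(\nabla u)$ over periodic maps $u:\R^d\to\R^m$ with gradient in a cube. No convexity is assumed. If $W$ is rational with positive definite leading form, it follows that its quasiconvex envelope is computable. We are not aware of an earlier convergent scheme of lower bounds for this envelope when $d,m\geq2$.

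$\bullet$ Terms of large diameter cannot be avoided. For a quartic $W$ with $d=m=2$, a fixed gap remains at every degree if each term of the certificate involves only a window of less than half the width of the grid.
\vspace{0.2cm}

The main point is that every gradient is close, on average over a family of trees of simplices, to a gradient generated along the tree. Along a tree the running intersection property holds. Averaging over trees is borrowed from Baker \cite{baker} and from the random dyadic grids of harmonic analysis \cite{ntv,hytonen}. On each tree we approximate partial minima by polynomials, as in \cite{gns}. These partial minima are Bellman functions in the sense of \cite{burkholder}. The depth of the trees is unbounded, so we must also keep the approximation errors from accumulating.

We do not treat terms that depend on $u$ itself, or boundary conditions other than periodic ones. The results are stated in \S\ref{results} and proved in \S\ref{proofs}.

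\section{Main results}\label{results}

Fix integers $d\geq2$ and $m,k\geq1$. Let $E=\R^{m\times d}$, with the Frobenius norm $|\cdot|$, and let $\B=[-1,1]^{m\times d}$. The symbol $\avg$ denotes an arithmetic mean.
\vspace{0.2cm}

\noindent
{\bf The grid.} Let $L=2^J$ with $J\geq1$, and let $\T=\R^d/L\Z^d$. For a power of two $s\leq L$, the hyperplanes $y_i\in s\Z$ and $y_i-y_{i'}\in s\Z$ $(i\neq i')$ cut $\T$ into simplices of equal volume. They form the Kuhn triangulation $\Tr_s$ of side $s$, which refines $\Tr_{s'}$ when $s\leq s'$. Each simplex has an edge of length $s$ parallel to each axis.

To every grid point $w\in\Z^d/L\Z^d$ attach variables $X_w=(X_w^1,\ldots,X_w^m)$, so that $n=mL^d$. We identify $x\in\R^n$ with its piecewise affine interpolant on $\Tr_1$. The entries of the gradient $\nabla X(\tau)$ on $\tau\in\Tr_1$ are then differences $X^a_{w+e_i}-X^a_w$. Let $g$ be the family of polynomials $1-(X^a_{w+e_i}-X^a_w)^2$. It describes the set
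\[
\K=\{\,x\in\R^n\::\:\nabla x(\tau)\in\B\quad\forall\,\tau\in\Tr_1\,\},
\]
which is compact modulo constants. We consider
\begin{equation}\label{deff}
f=\avg_{\tau\in\Tr_1}f_\tau(\nabla X(\tau)),\qquad f^*=\min_{\K}f,
\end{equation}
where each $f_\tau$ is a polynomial on $E$ of degree at most $k$ with coefficients in $[-1,1]$.

Let $Q_r(g)$ be the quadratic module generated by $g$, truncated at degree $2r$. For a list $Y$ of variables, $Q_r[Y]$ is the module generated by the $1-Y_\alpha^2$, truncated in the same way.
\vspace{0.2cm}

\noindent
{\bf Trees and cells.} Fix $\ell\geq1$. For $0\leq j<\ell$ put
\[
I_j=\{1\}\cup\{2^i\::\:0\leq i\leq J,\ i\equiv j\bmod\ell\}.
\]
For a grid point $z$, let $\D_{j,z}$ be the following tree, ordered by inclusion. Its root is a copy $\T_{j,z}$ of the torus. Its generations are the triangulations $z+\Tr_s$, for $s\in I_j$ in decreasing order. Its leaves are the simplices of $\Tr_1$.

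The nodes of these trees are called {\it cells}, and those that are not leaves are {\it inner} cells. A simplex that occurs in several trees has the same children in all of them, and is counted once. There are at most $(d!(J+1)+\ell)L^d$ cells, each with at most $d!\,2^{\ell d}$ children. Write $|S|$ for the volume of $S$ divided by that of $\T$, and $\nabla X(S)$ for the mean of $\nabla X$ over $S$.

Let $S$ be an inner cell. Attach a matrix of variables $Y_{S'}$ to each child $S'$, and put $\bar Y=\avg_{S'}Y_{S'}$. Let $\mathcal F_S$ be the space of continuous maps $\phi:\T\to\R^m$ that are affine on each child and, if $S$ is not a root, vanish on the boundary of $S$ and outside $S$. Define the quadratic form
\begin{equation}\label{defpi}
\pi_S(Y)=\min_{\phi\in\mathcal F_S}\ \avg_{S'}\,|Y_{S'}-\bar Y-\nabla\phi(S')|^2 .
\end{equation}
It has rational coefficients and depends only on the {\it type} of $S$, that is, on $S$ and its subdivision up to translation and dilation. For given $\ell$, only finitely many types occur on all grids together.

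Let $\pi_S(\nabla X)$ and $Q_r(S)$ be obtained from $\pi_S(Y)$ and $Q_r[Y]$ by the substitution $Y_{S'}=\nabla X(S')$. For a leaf, $Q_r(\tau)$ is obtained from $Q_r[A]$, $A\in E$, by $A=\nabla X(\tau)$. Finally, with the integer $c=c(d)$ of Lemma \ref{key}, put
\begin{equation}\label{defq}
q_\ell=\frac c\ell\,\avg_{\tau}|\nabla X(\tau)|^2-\avg_{j,z}\sum_{S\in\D_{j,z}\ \rm inner}|S|\,\pi_S(\nabla X).
\end{equation}

Consider the following semidefinite program. Its unknowns are a scalar $M\geq0$ and, for each cell $S$, a polynomial $p_S$ on $E$ of degree at most $2r$.
\[
\PP_{\ell,r}(f):\ \left\{\begin{array}{lll}
\sup&\displaystyle\avg_{j,z}\,p_{\T_{j,z}}(0)&\\[2mm]
\mbox{s.t.}&f_\tau(A)-p_\tau(A)-\frac{cM}{\ell}|A|^2\in Q_r[A],&\tau\mbox{ leaf},\\[2mm]
&\displaystyle\avg_{S'}\,p_{S'}(Y_{S'})-p_S(\bar Y)+M\pi_S(Y)\in Q_r[Y],&S\mbox{ inner}.
\end{array}\right.
\]
For fixed $\ell$ and $r$ it has $O(n\log n)$ constraints, each of bounded size.

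\begin{thm}\label{thmain}
Let $f$ be as in (\ref{deff}).

{\rm (a)} The form $q_\ell$ is a sum of squares. Every feasible solution of $\PP_{\ell,r}(f)$ with value $\lambda$ yields a representation
\[
f-\lambda\in M\,q_\ell+\sum_SQ_r(S)\subset Q_r(g).
\]

{\rm (b)} For every $\eps\in(0,1]$ there are integers $\ell=O(\eps^{-2d-4})$ and $r$, depending only on $d,m,k,\eps$, such that $\PP_{\ell,r}(f)$ has a feasible solution with value at least $f^*-\eps$. In particular, (\ref{intro}) holds with $q=q_\ell$ for every $L$ and every such $f$.
\end{thm}

The proof is in \S\ref{proofmain}. The content of (b) is the independence from $L$. Our bound on the number of variables in a block is exponential in a power of $1/\eps$, and $r$ comes from a compactness argument, so we claim no practical efficiency.

We next let all $f_\tau$ equal one polynomial $W$, and we write $f_L$ for the resulting $f$. Below, integrals are over $[0,1]^d$, and $u$ ranges over the $\Z^d$-periodic Lipschitz maps $\R^d\to\R^m$. Put
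\[
W^*=\inf_{\nabla u\in\B\ {\rm a.e.}}\int W(\nabla u),\qquad
W^{qc}(A)=\inf_u\int W(A+\nabla u).
\]
When $W$ is bounded below, $W^{qc}$ is its quasiconvex envelope \cite{dacorogna}. Requiring all $p_S$ to equal one polynomial $p$ gives a program in which the grid no longer appears:
\[
\PP_{\ell,r}(W):\ \left\{\begin{array}{ll}
\sup&p(0)\\[1mm]
\mbox{s.t.}&W(A)-p(A)-\frac{cM}{\ell}|A|^2\in Q_r[A],\\[2mm]
&\displaystyle\avg_{S'}\,p(Y_{S'})-p(\bar Y)+M\pi_S(Y)\in Q_r[Y]\quad\mbox{for each type }S.
\end{array}\right.
\]

\begin{thm}\label{thcont}
Let $W$ be a polynomial on $E$.

{\rm (a)} Every feasible solution of $\PP_{\ell,r}(W)$ has value at most $W^*$. The supremum of these values over all $\ell$ and $r$ equals $W^*$.

{\rm (b)} Suppose that $W$ has degree $k\geq2$ and that $W(A)\geq\alpha|A|^k-\beta$ on $E$, with $\alpha,\beta>0$. Let $W_\rho(A)=W(\rho A)$. Then for $\rho\geq\rho_0(d,m)$,
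\[
W_\rho^*-\frac{C_W}{\log\rho}\,\leq\,W^{qc}(0)\,\leq\,W_\rho^*,
\]
where $C_W$ can be computed from $\alpha$, $\beta$ and the coefficients of $W$.

{\rm (c)} For fixed $d$ and $m$, there is an algorithm that computes $W^*$ to any prescribed accuracy from a polynomial $W$ with rational coefficients. Under the hypothesis of (b), the same holds for $W^{qc}(A_0)$ at any rational matrix $A_0$.
\end{thm}

For a proof see \S\ref{proofcont}. Our last result, proved in \S\ref{prooflocal}, shows that certificates made of local terms cannot replace those above. A {\it window} of width $R$ is a set $w+\{0,\ldots,R\}^d$ of grid points.

\begin{thm}\label{thlocal}
Let $d=m=2$. There are a quartic $W$ and $\eps_0>0$ with the following property. One has $f_L^*=0$ for all $L$. Suppose that $1\leq R<L/2$ and that $f_L-\lambda$ is a sum of polynomials of any degree, each nonnegative on $\K$ and each involving only the variables of one window of width $R$. Then $\lambda\leq-\eps_0$.
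\end{thm}

\section{Proofs}\label{proofs}

\subsection{Notation and definitions}
The letter $C$ denotes constants that depend only on $d$ and $m$. A {\it field} is any map $F:\Tr_1\to E$, not necessarily a gradient. We put $\|F\|_1=\avg_\tau|F(\tau)|$ and $\|F\|_2^2=\avg_\tau|F(\tau)|^2$. The mean $F(S)$ and the number $\pi_S(F)$ are defined as for gradients.

For an inner cell $S$, let $\mathcal H_S$ be the space of fields that vanish outside $S$, are constant on its children, and have mean zero. Along one tree these spaces are mutually orthogonal, and their sum is the space of fields of mean zero. Moreover $\nabla\mathcal F_S\subset\mathcal H_S$. Put
\[
\G_{j,z}=\sum_{S\in\D_{j,z}\ \rm inner}\nabla\mathcal F_S .
\]
Every element of $\G_{j,z}$ is the gradient of some $x\in\R^n$. By orthogonality, every field $F$ of mean zero satisfies
\begin{equation}\label{pyth}
\sum_{S\in\D_{j,z}\ \rm inner}|S|\,\pi_S(F)=\dist(F,\G_{j,z})^2,
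\end{equation}
where the distance is taken in $\|\cdot\|_2$.

For the variables of an inner cell we write $b_{S'}=Y_{S'}-\bar Y$ and $|b|^2=\avg_{S'}|b_{S'}|^2$. Thus $\avg_{S'}b_{S'}=0$ and $\avg_{S'}|Y_{S'}|^2-|\bar Y|^2=|b|^2$.

\subsection{Three lemmas}
The first lemma says that $q_\ell$ is positive semidefinite.

\begin{lem}\label{key}
There is an integer $c=c(d)$ such that for all $L$, $\ell$ and $x\in\R^n$,
\[
\avg_{j,z}\,\dist(\nabla x,\G_{j,z})^2\leq\frac c\ell\,\|\nabla x\|_2^2 .
\]
\end{lem}

\begin{proof}
Both sides split over the components of $x$, so let $m=1$, and extend both sides to Hermitian forms. A translation of the grid permutes the spaces $\G_{j,z}$. Hence both forms are translation invariant, and the characters of the grid diagonalize both.

It therefore suffices to treat $x_w=u(w)$, where $u(y)=\exp({\rm i}\,\xi\cdot y)$ and $0\neq\xi\in\frac{2\pi}L\Z^d\cap(-\pi,\pi]^d$. Put $\nu=\pi/\max_i|\xi_i|\geq1$. Then
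\[
\|\nabla x\|_2^2=\sum_i|\exp({\rm i}\,\xi_i)-1|^2\geq4\nu^{-2},\qquad|\nabla u|\leq C\nu^{-1},\qquad|\nabla^2u|\leq C\nu^{-2}.
\]

Fix $j$ and $z$. Let $h$ be the largest element of $I_j$ with $h\leq\nu$, and let $H$ be the next element of $I_j$, if there is one. Let $\Pi$ be interpolation at the vertices of $z+\Tr_h$. On a simplex, $\partial_i\Pi v$ is a difference quotient of $v$ along an edge. Hence $|\nabla\Pi u-\nabla x|\leq Ch\nu^{-2}$, and this difference vanishes if $h=1$.

If $H$ does not exist, then $\Pi u\in\mathcal F_{\T_{j,z}}$ and we put $\phi=\Pi u$. Otherwise let $Z$ be the union of the boundaries of the simplices of $z+\Tr_H$, and put
\[
\chi(y)=\min\{1,\dist(y,Z)/\nu\},\qquad\phi=\Pi(\chi u).
\]
Then $\phi$ vanishes on $Z$. In both cases $\nabla\phi\in\G_{j,z}$.

In the second case, $|\nabla\phi|$ and $|\nabla\Pi u|$ are at most $C\nu^{-1}$. Since $h\leq\nu$, the two functions agree at distance more than $C\nu$ from $Z$. They thus differ on a set of relative volume at most $C\nu/H$. Therefore
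\[
\dist(\nabla x,\G_{j,z})^2\leq C\Bigl(\frac{h^2}{\nu^2}+\frac\nu H\Bigr)\|\nabla x\|_2^2,
\]
where the first term is absent if $h=1$ and the second is absent if $H$ does not exist. As $j$ varies, the values $h>1$ are distinct powers of two not exceeding $\nu$, and the values $H$ are distinct powers of two exceeding $\nu$. So the sum over $j$ of the bracket is at most $4$.
\end{proof}

The second lemma is a discrete, quantitative form of M\"uller's sharp truncation theorem \cite{muller}, for the cube. We use the maximal function method of Acerbi and Fusco \cite{af}.

\begin{lem}\label{trunc}
There is $C_0=C_0(d,m)\geq1$ with the following property. For every field $F$ with values in $\B$, every $x\in\R^n$ and every $t\in(0,1]$, some $\tilde x\in\K$ satisfies
\[
\|\nabla\tilde x-F\|_1\leq C_0\bigl(t+t^{-d-1}\|\nabla x-F\|_1\bigr).
\]
\end{lem}

\begin{proof}
We may treat the components separately, so let $m=1$. View $x$ as a periodic function on $\Z^d$, and put $e(w)=\sum_i(|x_{w+e_i}-x_w|-1)_+$. The mean of $e$ is at most $C\|\nabla x-F\|_1$. For an integer $\rho\geq0$, let $x^{(\rho)}(w)$ and $e^{(\rho)}(w)$ be the means of $x$ and $e$ over $w+\{-\rho,\ldots,\rho\}^d$.

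Call $w$ {\it good} if $e^{(\rho)}(w)\leq t^{d+1}$ for all $\rho$. By the weak type inequality of Hardy and Littlewood, the proportion of points that are not good is at most $Ct^{-d-1}\|\nabla x-F\|_1$. If no point is good, then $\tilde x=0$ will do.

Let $w$ be good. On every cube centred at $w$, the differences of $x$ have mean absolute value at most $C$. The Poincar\'e inequality gives $|x^{(\rho)}(w)-x^{(\lfloor\rho/2\rfloor)}(w)|\leq C\rho$. Summing along successive halvings, we get $|x^{(\rho)}(w)-x_w|\leq C\rho$.

Let $w,w'$ be good, with $h=|w-w'|_1\geq1$, and take $\rho=\lfloor th\rfloor$. Then $2\rho+1\geq th$ and $2(h+\rho)+1\leq5h$. Every $v$ on a shortest lattice path from $w$ to $w'$ therefore satisfies
\[
e^{(\rho)}(v)\leq(5/t)^d\,e^{(h+\rho)}(w)\leq5^dt .
\]
So $x^{(\rho)}$ changes by at most $1+5^dt$ along each edge of the path. Hence $|x_w-x_{w'}|\leq(1+C_1t)h$ for a constant $C_1=C_1(d)$.

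Put $x'_v=\min\{x_w+(1+C_1t)|v-w|_1:w\mbox{ good}\}$. This function is periodic and equals $x$ at good points, and $\tilde x=x'/(1+C_1t)$ lies in $\K$. On a simplex whose vertices are all good, $|\nabla\tilde x-\nabla x|\leq Ct$. On the remaining simplices $|\nabla\tilde x-F|\leq C$, and their proportion is at most $Ct^{-d-1}\|\nabla x-F\|_1$.
\end{proof}

The third lemma bounds the degree of certificates for polynomials that may be arbitrarily small on a subspace. Passing to a positive definite matrix polynomial for such a purpose goes back at least to Helton and Nie \cite{hn}. We use the theorem of Scherer and Hol \cite{sh}: a symmetric matrix polynomial that is positive definite on $[-1,1]^N$ can be written $\Sigma_0+\sum_\alpha(1-Y_\alpha^2)\Sigma_\alpha$, where the $\Sigma$'s are sums of squares of matrix polynomials.

\begin{lem}\label{degree}
Let $b:\R^N\to\R^{N'}$ be linear and onto, and let $k',\Gamma,\delta>0$. There is $r$ such that $Q_r[Y]$ contains every polynomial
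\[
G=t^2a(Y)+t\,l(Y)^Tb(Y)+b(Y)^TH(Y)\,b(Y)
\]
with the following properties: $0\leq t\leq\Gamma$; the entries of $a,l,H$ have degree at most $k'$ and coefficients bounded by $\Gamma$; and $G\geq\delta(t^2+|b(Y)|^2)$ on $[-2,2]^N$.
\end{lem}

\begin{proof}
Otherwise there are such polynomials $G_i\notin Q_i[Y]$. When $t_i=0$ we may take $a_i=\delta$ and $l_i=0$. Write $G_i=v_i^TK_iv_i$, where $v_i=(t_i,b(Y))$ and $K_i$ is the symmetric matrix polynomial built from $a_i,l_i,H_i$. Along a subsequence, $t_i\to t$ and $K_i\to K$. With $v=(t,b(Y))$ we have $v^TKv\geq\delta|v|^2$ on $[-1,1]^N$.

We claim that $K(Y)\succeq\delta I$ at each $Y\in[-1,1]^N$ with $v(Y)=0$. Put $s_i=t_i$ if $t_i>0$, and $s_i=1/i$ otherwise, so that $s_i\to0$. In both cases
\[
(s_i,b(Y'))^TK_i(Y')\,(s_i,b(Y'))\geq\delta(s_i^2+|b(Y')|^2),\qquad Y'\in[-2,2]^N.
\]
Take $Y'=Y+s_i\zeta$, divide by $s_i^2$, and let $i\to\infty$. We find that $K(Y)-\delta I$ is nonnegative on all vectors $(1,b(\zeta))$. Their multiples are dense, which proves the claim.

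Let $D(v)=|v|^2I-vv^T\succeq0$. At each point of $[-1,1]^N$, the matrix $K$ is positive definite on the kernel of $D(v)$. By Finsler's lemma and compactness, $K+\kappa D(v)$ is positive definite on this cube for some $\kappa>0$.

Work in the space of symmetric matrix polynomials of degree at most $\max(k',2)$. Choose a simplex containing $K+\kappa D(v)$ in its interior, whose vertices are positive definite on the cube. The theorem of Scherer and Hol, applied to the vertices, gives representations of bounded degree throughout the simplex. For large $i$ the simplex contains $K_i+\kappa D(v_i)$. Since $D(v_i)v_i=0$, multiplying on both sides by $v_i$ shows that $G_i\in Q_r[Y]$ with $r$ independent of $i$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thmain}}\label{proofmain}

(a) By (\ref{pyth}) and Lemma \ref{key}, $q_\ell$ is positive semidefinite. Take a feasible solution and a tree $\D_{j,z}$. In the constraint of each cell $S$, substitute the means of $\nabla X$, multiply by $|S|$, and add over the tree. The terms $p_S$ cancel except at the root, where $\nabla X(\T)=0$. So the polynomial
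\[
f-p_{\T_{j,z}}(0)-\frac{cM}\ell\|\nabla X\|_2^2+M\sum_{S\in\D_{j,z}\ \rm inner}|S|\,\pi_S(\nabla X)
\]
lies in $\sum_SQ_r(S)$. Its average over $j$ and $z$ is $f-\lambda-Mq_\ell$.

Finally, if $\bar y$ is the mean of $y_1,\ldots,y_N$, then $1-\bar y^2=\avg_i(1-y_i^2)+\avg_i(y_i-\bar y)^2$. This shows that $Q_r(S)\subset Q_r(g)$.
\vspace{0.2cm}

(b) We construct a feasible solution with value at least $f^*-9\eps$, which suffices. There is $\Lambda=\Lambda(d,m,k)\geq1$ such that every $f_\tau$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $\B$. Adding one constant to all $f_\tau$ and $p_S$, we may assume that $0\leq f_\tau\leq2\Lambda$ on $\B$. All parameters below depend only on $d,m,k,\eps$.

{\it Step (i): removing the constraints.} Put $t=\eps/(C_0\Lambda)$ and $\Lambda_1=C_0\Lambda t^{-d-1}$, and define
\[
\hat f_\tau(A)=\min_{A'\in\B}\bigl[f_\tau(A')+\Lambda_1|A-A'|\bigr],\qquad A\in E.
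\]
This function is $\Lambda_1$-Lipschitz, equals $f_\tau$ on $\B$, and lies between $0$ and $2\Lambda+\Lambda_1|A|$. Given $x\in\R^n$, let $F(\tau)$ be a minimizer $A'$ for $A=\nabla x(\tau)$, and let $\tilde x$ be given by Lemma \ref{trunc}. Then
\begin{equation}\label{penalty}
\avg_\tau\hat f_\tau(\nabla x(\tau))\geq f(\tilde x)-\Lambda\|\nabla\tilde x-F\|_1+\Lambda_1\|\nabla x-F\|_1\geq f^*-\eps .
\end{equation}

{\it Step (ii): partial minima along the trees.} Put $M=\Lambda_1^2/\eps$ and $\ell=\lceil cMmd/\eps\rceil=O(\eps^{-2d-4})$. Define $V_\tau=\hat f_\tau$ for a leaf, and for an inner cell
\[
V_S(A)=\inf_{\bar Y=A}\Bigl[\avg_{S'}V_{S'}(Y_{S'})+M\pi_S(Y)\Bigr],\qquad\bar V_S=\avg_{S'}V_{S'} .
\]
The form $\pi_S$ does not change when one matrix is added to all the $Y_{S'}$. By induction, $V_S$ is $\Lambda_1$-Lipschitz and
\begin{equation}\label{order}
0\leq V_S(A)\leq\bar V_S(A)\leq2\Lambda+\Lambda_1|A| .
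\end{equation}
Unfolding the recursion and using (\ref{pyth}), we get
\[
V_{\T_{j,z}}(0)=\inf_{F(\T)=0}\Bigl[\avg_\tau\hat f_\tau(F(\tau))+M\dist(F,\G_{j,z})^2\Bigr].
\]
If the distance here is $s$, then (\ref{penalty}), applied to the nearest point of $\G_{j,z}$, bounds the bracket below by $f^*-\eps-\Lambda_1s+Ms^2$. Hence
\begin{equation}\label{root}
V_{\T_{j,z}}(0)\geq f^*-2\eps .
\end{equation}

{\it Step (iii): passing to polynomials.} A fixed error in each generation would add up to a multiple of $\log L$. To avoid this, we apply the same linear operator to all the $V_S$, and charge the errors to a quantity that telescopes.

Let $\gamma$ be a centred Gaussian density on $E$ with $\int|A|\gamma\leq\eps/\Lambda_1$, and put $U_S=V_S*\gamma$. Then $|U_S-V_S|\leq\eps$. By the invariance of $\pi_S$ noted above,
\begin{equation}\label{bellman}
\avg_{S'}U_{S'}(Y_{S'})-U_S(\bar Y)+M\pi_S(Y)\geq0\qquad\forall\,Y.
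\end{equation}

Let $\omega$ be the probability density on $E$ proportional to $e^{-|A|}$. Put $\Phi(V)=\int(V+V^2)\,\omega$ and $\Phi_0=\Phi(2\Lambda+\Lambda_1|\cdot|)$. For an inner cell let
\[
\mu_S=\avg_{S'}\Phi(V_{S'})-\Phi(V_S).
\]
By (\ref{order}) we have $V_S^2\leq\bar V_S^2$, and therefore
\begin{equation}\label{drift}
\|\bar V_S-V_S\|_{L^1(\omega)}+\avg_{S'}\|V_{S'}-\bar V_S\|^2_{L^2(\omega)}\,\leq\,\mu_S\,\leq\,\Phi_0 .
\end{equation}

Put $\eta=\eps/(\Phi_0+md)$ and $\eta'=\eta/(4+2\Phi_0)$. For $V\in L^1(\omega)$, the function $V*\gamma$ is entire. On each complex ball it is bounded by a constant times $\|V\|_{L^1(\omega)}$, because $|\gamma(\zeta-A)|/\omega(A)$ is bounded for $\zeta$ in the ball and $A\in E$. Let $PV$ be its Taylor polynomial of degree $k'$ at $0$, and let $\mathcal EV=PV-V*\gamma$. By Cauchy's estimates we can choose $k'\geq2$, independent of $V$, such that
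\begin{equation}\label{taylor}
|\mathcal EV|,\ |\nabla\mathcal EV|,\ |\nabla^2\mathcal EV|\ \leq\ \eta'\,\|V\|_{L^1(\omega)}\qquad\mbox{on }2\B .
\end{equation}
Now define
\[
p_S(A)=PV_S(A)+\eta\bigl(\Phi(V_S)+|A|^2\bigr)-5\eps .
\]
Since $\|V_S\|_{L^1(\omega)}\leq\Phi_0$, we have $|PV_S-V_S|\leq2\eps$ on $\B$. By (\ref{root}), the objective value is at least $f^*-9\eps$. By the choice of $\eta$ and $\ell$,
\begin{equation}\label{leaf}
f_\tau-p_\tau-\tfrac{cM}\ell|A|^2\geq\eps\qquad\mbox{on }\B .
\end{equation}

Let $G_S$ be the polynomial in the constraint of an inner cell $S$. It is the sum of the left side of (\ref{bellman}), of $\eta(\mu_S+|b|^2)$, and of
\[
\Delta=\avg_{S'}\mathcal EV_{S'}(Y_{S'})-\mathcal EV_S(\bar Y).
\]
Let all $Y_{S'}$ lie in $2\B$. Expanding at $\bar Y$ and using $\avg b_{S'}=0$, we find
\[
\Delta=\mathcal E(\bar V_S-V_S)(\bar Y)+\avg_{S'}\bigl\langle\nabla\mathcal E(V_{S'}-\bar V_S)(\bar Y),\,b_{S'}\bigr\rangle+\Delta',
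\]
with $|\Delta'|\leq\eta'\Phi_0|b|^2$. By (\ref{drift}), (\ref{taylor}) and the Cauchy--Schwarz inequality,
\[
|\Delta|\leq\eta'\bigl(\mu_S+\sqrt{\mu_S}\,|b|+\Phi_0|b|^2\bigr)\leq\tfrac\eta2\,(\mu_S+|b|^2).
\]
Consequently
\begin{equation}\label{margin}
G_S\geq\tfrac\eta2\,(\mu_S+|b|^2)\qquad\mbox{whenever all }Y_{S'}\in2\B .
\end{equation}

{\it Step (iv): the degree.} The polynomials in (\ref{leaf}) have bounded degree and coefficients and are at least $\eps$ on $\B$. By the degree bound of \cite{ns} for Putinar's theorem, they lie in one $Q_r[A]$.

For an inner cell, Taylor's formula at $\bar Y$ gives the polynomial identity
\[
G_S=\bigl[P(\bar V_S-V_S)(\bar Y)+\eta\mu_S\bigr]+\avg_{S'}\bigl\langle\nabla P(V_{S'}-\bar V_S)(\bar Y),\,b_{S'}\bigr\rangle+b^TH(Y)\,b .
\]
Here $b$ is written in an orthonormal basis of the tuples of mean zero, and $H$ has bounded degree and coefficients. The operator $P$ is bounded from $L^1(\omega)$ to the polynomials of degree $k'$, and the number of children is bounded. So by (\ref{drift}) the coefficients of the bracket are $O(\mu_S)$, and those of each $\nabla P(V_{S'}-\bar V_S)$ are $O(\sqrt{\mu_S})$.

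In view of (\ref{margin}), Lemma \ref{degree} applies with $t=\sqrt{\mu_S}$. There are finitely many types, so one $r$ serves all cells of all grids. \qed

\subsection{Proof of Theorem \ref{thcont}}\label{proofcont}

(a) By scaling, we may assume that the coefficients of $W$ lie in $[-1,1]$. We first note that
\begin{equation}\label{inf}
W^*=\inf_Lf_L^* .
\end{equation}
Indeed, each $x\in\K$ gives the admissible map $u(y)=x(Ly)/L$. Conversely, mollification shows that smooth maps suffice in the definition of $W^*$. For a smooth admissible $u$, the vector $x_w=Lu(w/L)$ lies in $\K$, and $f_L(x)\to\int W(\nabla u)$.

A feasible solution of $\PP_{\ell,r}(W)$ is feasible for every $\PP_{\ell,r}(f_L)$. By Theorem \ref{thmain}(a) and (\ref{inf}), its value is at most $W^*$.

For the converse, keep the normalization of \S\ref{proofmain} and the objects $\Lambda_1,\gamma,\Phi_0,\eta,\eta',P$ defined there. Let $\hat W$ be as in Step (i), and put $V=\hat W^{qc}$. Then $V$ is $\Lambda_1$-Lipschitz and $0\leq V\leq\hat W$. It is also quasiconvex \cite[Chapters 5 and 6]{dacorogna}: the mean of $V(A+\nabla\phi)$ is at least $V(A)$ whenever $\phi$ is Lipschitz and is periodic or vanishes on the boundary of its domain. Rescaled grid functions approximate every periodic Lipschitz map in $W^{1,1}$. So (\ref{penalty}) and (\ref{inf}) give $V(0)\geq W^*-\eps$.

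The function $U=V*\gamma$ is quasiconvex, and its Hessian is bounded on $E$ by some $\Lambda_2$. Let $S$ be an inner cell and let $\phi$ attain the minimum in (\ref{defpi}). Write $b_{S'}=\nabla\phi(S')+e_{S'}$. This decomposition is orthogonal, and $\avg e_{S'}=0$ and $|e|^2=\pi_S(Y)$. Hence
\begin{eqnarray*}
\avg_{S'}U(Y_{S'})&\geq&\avg_{S'}U(\bar Y+\nabla\phi(S'))-\tfrac12\Lambda_2|e|^2\\
&&+\ \avg_{S'}\bigl\langle\nabla U(\bar Y+\nabla\phi(S'))-\nabla U(\bar Y),\,e_{S'}\bigr\rangle\\
&\geq&U(\bar Y)-\tfrac32\Lambda_2|b||e|\ \geq\ U(\bar Y)-\tfrac\eta4|b|^2-M\pi_S(Y),
\end{eqnarray*}
where now $M=3\Lambda_2^2/\eta$. This $M$ does not depend on $\ell$, so we may take $\ell\geq cMmd/\eps$.

Put $p=PV+\eta|A|^2-5\eps$. Then $p(0)\geq W^*-8\eps$, and (\ref{leaf}) holds for $W$ and $p$. By (\ref{taylor}), the Hessian of $PV-U$ is at most $\eta/2$ on $2\B$. Therefore
\[
\avg_{S'}p(Y_{S'})-p(\bar Y)+M\pi_S(Y)\geq\tfrac\eta4|b|^2\qquad\mbox{whenever all }Y_{S'}\in2\B .
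\]
By Taylor's formula the left side has the form $b^TH(Y)\,b$. Lemma \ref{degree} with $t=0$, together with Putinar's theorem, shows that $(M,p)$ is feasible for large $r$.
\vspace{0.2cm}

(b) The number $W_\rho^*$ is the infimum of $\int W(\nabla u)$ under the constraint $\nabla u\in\rho\B$. This gives the second inequality.

For the first, let $u$ be smooth and periodic with $\int W(\nabla u)\leq W(0)$. Such maps suffice in the definition of $W^{qc}(0)$. Below, $C_W$ denotes constants that can be computed from $\alpha$, $\beta$ and $W$. Let $\Omega_s$ be the set where the Hardy--Littlewood maximal function of $|\nabla u|$ exceeds $s$, and let $|\Omega_s|$ be its measure in $[0,1]^d$. Since $\int|\nabla u|^k\leq(W(0)+\beta)/\alpha$, the maximal inequality in $L^k$ gives
\[
\int_0^\infty s^{k-1}|\Omega_s|\,ds\leq C_W .
\]
So some $s\in[1,\sqrt\rho]$ satisfies $s^k|\Omega_s|\leq C_W/\log\rho$.

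The map $u$ is $Cs$-Lipschitz outside $\Omega_s$ \cite{af}. Extend this restriction to a periodic $Cs$-Lipschitz map $v$, taking $v=0$ if $\Omega_s=\R^d$. Then $\nabla v\in\rho\B$ when $\rho\geq\rho_0(d,m)$, and $\nabla v=\nabla u$ almost everywhere outside $\Omega_s$. Hence
\[
W_\rho^*\leq\int W(\nabla v)\leq\int W(\nabla u)+(\beta+C_Ws^k)|\Omega_s|\leq\int W(\nabla u)+\frac{C_W}{\log\rho}.
\]

(c) Let $\eps>0$ be rational. Enumerate $\ell,r,L$ and the rationals $\lambda$. By Tarski's theorem one can decide whether $\PP_{\ell,r}(W)$ has a feasible solution with value at least $\lambda$, and whether $f_L^*\leq\lambda+\eps$. By (a) and (\ref{inf}), both hold for some choice, and then $\lambda\leq W^*\leq\lambda+\eps$.

The polynomial $W(A_0+\cdot)$ satisfies the hypothesis of (b) whenever $W$ does. Suitable rational $\alpha$ and $\beta$ can be found by the same kind of search. Part (b) then reduces the computation of $W^{qc}(A_0)$ to the previous one. \qed

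\subsection{Proof of Theorem \ref{thlocal}}\label{prooflocal}

Alibert and Dacorogna \cite{ad} proved that for some $\theta>1$ the quartic
\[
W(A)=|A|^2\bigl(|A|^2-2\theta\det A\bigr)
\]
is quasiconvex on $\R^{2\times2}$. Thus $f_L^*=W(0)=0$.

Suppose that $f_L-\lambda$ has a representation as in the theorem. Averaging it over the translations of the grid, we obtain
\[
f_L-\lambda=\avg_w\,\sigma(X_{w+\cdot}),
\]
where $\sigma$ involves only the window $\{0,\ldots,R\}^2$ and is nonnegative on $\K$. For $x\in\K$ and $a\in\R^2$ we have $0\leq\sigma(x+a)\leq L^2(f_L(x)-\lambda)$. So $\sigma(x+a)$ does not depend on $a$. As $\K$ has nonempty interior, this holds for all $x$.

Let $\psi$ be $\sigma+\lambda$ minus the mean of $W(\nabla X(\tau))$ over the two triangles of the unit square. Then $\sum_w\psi(X_{w+\cdot})=0$ identically, and in particular $\psi(0)=0$. Differentiate this identity with respect to $X_0$. The result involves only the sites of $\{-R,\ldots,R\}^2$, which are distinct on the torus because $2R<L$. So the differentiated identity also holds on $\Z^2$. It follows that
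\[
\sum_{w\in\Z^2}\bigl[\psi(x_{w+\cdot})-\psi(x'_{w+\cdot})\bigr]=0
\]
whenever $x,x':\Z^2\to\R^2$ differ at finitely many sites.

Let $\psi_0(A)$ be the value of $\psi$ at the linear map $w\mapsto Aw$. Take $x'_w=Aw$ and $x_w=Aw+N\varphi(w/N)$, with $\varphi$ smooth and compactly supported. Dividing by $N^2$ and letting $N\to\infty$ gives
\[
\int_{\R^2}\bigl[\psi_0(A+\nabla\varphi)-\psi_0(A)\bigr]=0 .
\]
Thus $\psi_0$ is quasiaffine, and hence an affine function of $A$ and $\det A$ \cite[Chapter 5]{dacorogna}. Its constant term is $\psi(0)=0$.

For $A\in\B$, each component of $w\mapsto Aw$ is $1$-Lipschitz on the window for the graph distance of the torus. This map therefore extends to a point of $\K$, and so $\sigma$ is nonnegative on it. In other words,
\begin{equation}\label{poly}
W(A)+\psi_0(A)\geq\lambda\qquad\forall\,A\in\B .
\end{equation}

Choose $t>0$ with $t^2<(\theta-1)/(\theta+1)$. Give mass $t^2/(2+2t^2)$ to each of the matrices $\pm I$, and mass $1/(2+2t^2)$ to each of $\pm\,{\rm diag}(t,-t)$. For this probability measure on $\B$, both $A$ and $\det A$ have mean zero. Integrating (\ref{poly}) gives
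\[
\lambda\leq\frac{4t^2\bigl(1-\theta+t^2(1+\theta)\bigr)}{1+t^2}=:-\eps_0<0 .\qed
\]

\end{document}
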